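# Oblivious Constraint Sparsification for Correlation Clustering: A Near-Quadratic LP as Strong as the Cluster LP

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard LP for Correlation Clustering (CC) has $\Theta(n^3)$ triangle inequalities. Shihab, Akter and Sharma note that $\binom n2$ constraints determine an optimal vertex, but the choice depends on that vertex. We ask how few constraints suffice when they are fixed *before the instance is seen*. On the positive side, we construct one LP with $O_\varepsilon(n^2\log^4 n)$ variables and constraints whose value, on every complete unweighted instance, is at least $1-\varepsilon$ times that of the exponential-size cluster LP. With the recent analysis of the cluster LP, its integrality gap is at most $4/3+\varepsilon$, while the cubic LP has gap at least $2$. The comparison with the cluster LP extends to weights of bounded ratio, and the size is optimal up to the logarithmic factor. On the negative side, for general weights, any LP that stays within a constant factor of the standard one needs $\Omega(n^3)$ inequalities, even with auxiliary variables.

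## 1 Introduction

In Correlation Clustering, every pair of $n$ objects is labeled positive or negative. We seek a partition minimizing the weight of positive pairs separated plus negative pairs joined. The standard LP imposes triangle inequalities on all triples. On unweighted instances its integrality gap is between $2$ [CGW05] and $2.06$ [CMSY15].

Shihab, Akter and Sharma [SAS26] study how much of this LP can be discarded. Their Theorem 4.1 says that $\binom n2$ constraints certify an optimal vertex. They find the constraints by cutting planes, with no subcubic bound on the number generated. This raises a question: *can a near-quadratic system of constraints be written down once and used for every instance?*

No subset of the triangle inequalities can do this, since omitting even one makes the gap infinite. With auxiliary variables, the answer depends on the weights. If their ratio is bounded, a near-quadratic system exists, and it has a smaller gap than the standard LP. For general weights, the cubic count is optimal.

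### 1.1 Contributions

1. **A near-quadratic LP matching the cluster LP (Theorem 4.4).** For fixed $\varepsilon$ and $\kappa$, one system of size $O(n^2\log^4 n)$ attains a $1-\varepsilon$ fraction of the cluster LP value on all instances with weight ratio at most $\kappa$.

2. **A smaller gap at a smaller size (Corollary 4.5).** The gap is at most $4/3+\varepsilon$ for unit weights and $2+\varepsilon$ for any fixed weight ratio. The second case includes metric weights of bounded aspect ratio.

3. **Matching lower bounds (Proposition 5.1 and Theorem 5.2).** Unit weights require $\binom n2$ inequalities. For general weights, approximating the standard LP within a factor $\alpha$ requires $\Omega(n^3/\alpha^7)$.

### 1.2 Related Work

To our knowledge, no instance-independent LP of size $o(n^3)$ was known to have constant gap. The best gap we know of at any polynomial size was $1.994+\varepsilon$, from a Sherali–Adams relaxation of size $n^{O(1/\varepsilon^2)}$ [CLN22].

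Smaller formulations are known when the constraints may depend on the signs [MS15] or on a sparse support graph [NMN+17]. The stronger polynomial-size LPs of [CLLN23, CCL+24] depend on a preclustering of the instance. The cluster LP [CCL+24] has exponential size. Its gap was bounded by $1.485$ there and by $1.3865$ in [GS26]. A recent preprint with a computer-assisted proof shows that it is exactly $4/3$ [AK27]. For pseudometric weights, the standard LP gives $10/3$ [FLL25] and the cluster LP gives $2+\varepsilon$ [FLL26].

We use several existing ideas. Atoms and size-indexed variables come from [CLLN23, CCL+24]. The threshold closure in Appendix C is a version of the localization of [GS26]. Subsampling was used to analyze LPs for dense instances in [FK07]. We also use color coding [AYZ95], relaxed parity checks [FWK05], and expander-based sparse recovery [BGI+08]. The cubic lower bound follows the entropy method of [CLRS16].

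## 2 Preliminaries

An instance on $V$, with $|V|=n$, is a symmetric matrix $A$ with zero diagonal. The pair $uv$ has the sign of $A_{uv}$ and weight $|A_{uv}|$. The instance is *$\kappa$-bounded* if $1/\kappa\le|A_{uv}|\le1$ for all $u\ne v$. For a symmetric matrix $y$ and $S\subseteq V$, write
$$A(S)=\sum_{\{u,v\}\subseteq S}A_{uv},\qquad A(v,S)=\sum_{u\in S}A_{uv},\qquad \langle A,y\rangle_S=\sum_{\{u,v\}\subseteq S}A_{uv}y_{uv}.$$
We omit the subscript when $S=V$. For a vector $\pi$, write $\pi(S)=\sum_{v\in S}\pi_v$.

For a clustering $\mathcal C$, let $C(u)$ be the cluster of $u$ and let $y^{\mathcal C}_{uv}=\mathbf 1[v\in C(u)]$. The objective is $\mathrm{obj}(y)=W^+-\langle A,y\rangle$, where $W^+$ is the total positive weight. Its minimum over clusterings is $\mathrm{OPT}$. The *standard LP* imposes $0\le y\le 1$ and $y_{uv}+y_{vw}-y_{uw}\le1$.

**Definition 2.1 (Oblivious relaxation).** An *oblivious relaxation* is a linear system in $y$ and auxiliary variables that does not depend on $A$, and in which every $y^{\mathcal C}$ extends to a feasible point. Its *value* on $A$ is the minimum of $\mathrm{obj}(y)$.

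The *cluster LP* has value
$$\mathrm{CLP}=W^+-\max\Big\{\sum_S\omega_SA(S)\ :\ \omega\ge0,\ \sum_{S\ni v}\omega_S\le1\text{ for all }v\Big\}.$$
This is at least the value of the standard LP, and $\mathrm{OPT}\le2\,\mathrm{CLP}$ for arbitrary weights [CCL+24; FLL26, Lemma 2.4].

We call $\pi\ge0$ a *price vector for $A$ on $Z$* if $A(S)\le\pi(S)$ for all $S\subseteq Z$. These are the dual solutions of the maximization above, restricted to $Z$.

## 3 The Oblivious Relaxation

Fix $\varepsilon>0$ and $\kappa\ge1$. Choose $\delta>0$ small in terms of both, and put
$$\eta=\delta^2,\qquad\theta=\delta^4,\qquad\xi=\delta^{20}.$$
Then choose integers $t,J,L_0$ in this order, each large in terms of the earlier constants. Let $L=L_0\lceil\log n\rceil$. All random choices below are independent, and $y_{uu}=1$ throughout.

**Size constraints.** A *scale* is a power of two $s\in[1,n]$. For each scale, introduce a symmetric matrix $y^s\ge0$, subject to
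$$\sum_sy^s=y,\qquad y^s_{uv}\le y^s_{uu},\qquad s\,y^s_{uu}\le\sum_{w\in V}y^s_{uw}\le2s\,y^s_{uu}.\tag{1}$$

**Parity constraints.** For each power of two $B\le n/\eta^4$, draw $L$ random functions $g:V\to[B]$. For each vertex $u$ and each *bucket* $g^{-1}(b)=\{w_1,\dots,w_j\}$, introduce variables $z_0=0,z_1,\dots,z_j$ with
$$|z_{i-1}-y_{uw_i}|\le z_i\le\min\{z_{i-1}+y_{uw_i},\ 2-z_{i-1}-y_{uw_i}\}.\tag{2}$$
Call the last variable $z_{u,g,b}$. For each pair $uv$ and each $g$, draw $L^2$ random buckets, which we call *tested*. For each tested $b$, require
$$|z_{u,g,b}-z_{v,g,b}|\le1-y_{uv}.\tag{3}$$

**Sample constraints.** Draw $L$ random colorings $h:V\to[J]$. For each scale $s$, put $p=\min\{1,t/s\}$ and $M=\lceil L/p^2\rceil$. Draw $M$ *samples* $R\subseteq V$, each containing every vertex with probability $p$.

For each $(s,R,h)$, introduce variables $\mu_u(\sigma)\ge0$ for $u\in R$ and $\sigma\subseteq[J]$, with $\mu_u(\sigma)=0$ unless $h(u)\in\sigma$. For all $u,v\in R$ and $b\in[J]$, require
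$$\sum_\sigma\mu_u(\sigma)=y^s_{uu},\qquad \sum_\sigma\min\{\mu_u(\sigma),\mu_v(\sigma)\}\ge y^s_{uv},\qquad \sum_{\sigma\ni b}\mu_u(\sigma)\le\sum_{w\in R:\,h(w)=b}y^s_{uw}.\tag{4}$$
Each minimum is linearized with one extra variable.

**Lemma 3.1 (Validity and size).** The system (1)–(4) is an oblivious relaxation. With high probability it has $O_{\varepsilon,\kappa}(n^2\log^4n)$ variables and constraints.

*Proof.* Given a clustering, put each cluster $C$ into the matrix $y^s$ with $s\le|C|<2s$. On bits, (2) computes exclusive or, so $z_{u,g,b}$ is the parity of $|C(u)\cap g^{-1}(b)|$. Let $\mu_u$ put mass $y^s_{uu}$ on $h(C(u)\cap R)$. Then all constraints hold.

There are $O(L\log n)$ functions $g$, and each contributes size $O(n^2L^2)$. By Lemma 4.2(a) below, $\sum_R|R|^2=O(n^2L)$ at each scale. Hence (4) contributes $O(n^2L^2\log n)$. ∎

## 4 Matching the Cluster LP

The instance is chosen after the constraints, so it may be designed to evade them. We therefore need guarantees that are uniform over instances. With high probability, the next three lemmas hold simultaneously for all the objects they mention.

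### 4.1 Parity Constraints

The triangle inequalities say that $|y_{uw}-y_{vw}|\le1-y_{uv}$. We measure their failure by
$$\Delta(u,v)=\sum_w\big(|y_{uw}-y_{vw}|-(1-y_{uv})-\eta\big)_+ .$$

**Lemma 4.1 (Few pairs evade the parity tests).** Let $y$ be feasible and let $\mathcal C$ be any clustering. Let $c_u\ge\sum_w|y_{uw}-y^{\mathcal C}_{uw}|$ for all $u$. Then every pair $uv$ inside a cluster has $\Delta(u,v)\le c_u+c_v$. All but at most $c(V)$ of these pairs have $\Delta(u,v)\le\eta(c_u+c_v)$.

Inside a cluster the true parities cancel. The union bound therefore ranges only over the deviation from $\mathcal C$, and not over $\mathcal C$ itself (Appendix B).

### 4.2 Sample Constraints

Call a sample $R$ *accurate on $T$* if $\big||T\cap R|-p|T|\big|\le\xi ps$.

**Lemma 4.2 (Prices survive sampling).** At every scale $s$:

(a) Each vertex lies in $(1\pm\xi)pM$ samples, and each pair lies in $(1\pm\xi)p^2M$ samples.

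(b) For each vertex $v$ and each $T$ with $|T|\le s/\xi$, all but at most $\xi pM$ of the samples containing $v$ are accurate on $T$.

(c) Let $A$ be $\kappa$-bounded on $U\subseteq V$, with at most $s/\xi$ positive entries per row. Let $\pi\le s/\xi$ be a price vector for $A$ on $U$. Then there are sets $R'\subseteq R\cap U$ with $\sum_R|(R\cap U)\setminus R'|\le\xi pM|U|$ such that
$$A(S)\le p\,\pi(S)+\xi ps|S|\qquad\text{for all }S\subseteq R'.$$

Put $D=2t/\xi$ and $\xi'=\xi/((1+D)(1+D/\xi))$.

**Lemma 4.3 (Prices bound the LP within a sample).** Let $R$ be a sample at scale $s$ and let $Z\subseteq R$. Let $A'$ be a symmetric matrix on $Z$ with entries in $[-1,1]$ and at most $D$ positive entries per row. If $\rho$ is a price vector for $A'$ on $Z$, then every feasible point satisfies
$$\langle A',y^s\rangle_Z\le\sum_{u\in Z}\rho_uy^s_{uu}+\xi'\sum_{u\in Z}(1+n_u),\qquad\text{where } n_u=\sum_{w\in R}y^s_{uw}.$$

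Appendix C proves both lemmas.

### 4.3 Approximation Guarantee

**Theorem 4.4 (Near-quadratic relaxation).** With high probability, the relaxation of Section 3 has value at least $(1-\varepsilon)\,\mathrm{CLP}$ on every $\kappa$-bounded instance.

*Proof sketch.* Lemmas 4.2 and 4.3 lose a small multiple of the number of positive pairs. This can be charged to $\mathrm{OPT}$, except inside nearly perfect clusters. In such a cluster, Lemma 4.1 makes the rows of $y$ nearly equal. We can then remove its internal pairs from the objective and apply the other two lemmas to what remains. Appendix D gives the full proof. ∎

Rescaling $\varepsilon$ gives the following.

**Corollary 4.5 (Integrality gap).** For fixed $\varepsilon$ and $\kappa$, there is an oblivious relaxation of size $O(n^2\log^4n)$ with gap at most $2+\varepsilon$ on $\kappa$-bounded instances. For unit weights, the bound $\mathrm{OPT}\le\frac43\mathrm{CLP}$ of [AK27, Theorem 1.1] gives gap at most $\frac43+\varepsilon$. The published bound of [CCL+24] gives $1.485+\varepsilon$.

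## 5 Lower Bounds on the Number of Constraints

We first show that the construction is nearly as small as possible, and that it could not have been a subsystem of the standard LP.

**Proposition 5.1 (Unit weights).** An oblivious relaxation with finite gap on unit-weight instances has at least $\binom n2$ inequalities. Removing any one triangle inequality from the standard LP makes its gap infinite.

*Proof.* Every linear function of $y$ with coefficients $\pm1$ is bounded on the feasible set, so $y$ is bounded. A direction that preserves all equations and slacks therefore preserves $y$. Hence $y$ is an affine function of the slack vector. The points $y^{\mathcal C}$ span dimension $\binom n2$, which proves the first claim.

Now remove $y_{uv}+y_{vw}-y_{uw}\le1$, and let $uv$ and $vw$ be the only positive pairs. Their indicator vector is feasible and costs $0$, while $\mathrm{OPT}=1$. ∎

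For general weights, auxiliary variables do not help.

**Theorem 5.2 (General weights).** Let $\alpha\ge1$. Suppose an oblivious relaxation has, on every weighted instance, at least $1/\alpha$ times the value of the standard LP. Then it has $\Omega(n^3/\alpha^7)$ inequalities.

*Proof sketch.* Place an inconsistent triangle on any triple and give all other pairs weight zero. By duality, the slacks of the inequalities must certify its cost. A slack that helps on many triples is concentrated on a small fraction of the bipartitions, so it contributes little to each certificate. Appendix E gives the full proof. ∎

## 6 Conclusion

With bounded weights, $\tilde\Theta(n^2)$ constraints fixed in advance are necessary and sufficient to approach the cluster LP. With general weights, $\Theta(n^3)$ are necessary and sufficient to approach even the standard LP.

These results concern formulation size. The hidden constants are very large, and we do not claim a faster algorithm. The main open case is pseudometric weights of unbounded ratio, which neither theorem covers. We also do not know whether the logarithmic factors can be removed.

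## References

- [AFKK03] N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski. Random sampling and approximation of MAX-CSPs. *JCSS*, 2003.
- [AK27] S. Azizeddin, E. Kipouridis. Correlation clustering beyond the integrality gap of the cluster LP. arXiv:2612.40007.
- [AYZ95] N. Alon, R. Yuster, U. Zwick. Color-coding. *JACM*, 1995.
- [BGI+08] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. Allerton, 2008.
- [BHHS11] B. Barak, M. Hardt, T. Holenstein, D. Steurer. Subsampling mathematical relaxations and average-case complexity. SODA, 2011. arXiv:0911.5526.
- [CCL+24] N. Cao, V. Cohen-Addad, E. Lee, S. Li, A. Newman, L. Vogl. Understanding the cluster LP for correlation clustering. STOC, 2024. arXiv:2404.17509.
- [CGW05] M. Charikar, V. Guruswami, A. Wirth. Clustering with qualitative information. *JCSS*, 2005.
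- [CLLN23] V. Cohen-Addad, E. Lee, S. Li, A. Newman. Handling correlated rounding error via preclustering. FOCS, 2023.
- [CLN22] V. Cohen-Addad, E. Lee, A. Newman. Correlation clustering with Sherali–Adams. FOCS, 2022.
- [CLRS16] S. O. Chan, J. R. Lee, P. Raghavendra, D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *JACM*, 2016.
- [CMSY15] S. Chawla, K. Makarychev, T. Schramm, G. Yaroslavtsev. Near optimal LP rounding algorithm for correlation clustering on complete and complete $k$-partite graphs. STOC, 2015.
- [F75] D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
- [FK07] W. Fernandez de la Vega, C. Kenyon-Mathieu. Linear programming relaxations of maxcut. SODA, 2007.
- [FLL25] C. Fan, D. Lee, E. Lee. Improved approximation algorithms for chromatic and pseudometric-weighted correlation clustering. arXiv:2505.21939.
- [FLL26] C. Fan, D. Lee, E. Lee. Pseudometric-weighted correlation clustering via spectral preclustering. arXiv:2609.17403.
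- [FWK05] J. Feldman, M. Wainwright, D. Karger. Using linear programming to decode binary linear codes. *IEEE Trans. Inf. Theory*, 2005.
- [GS26] D. García-Soriano, A. Schohn. Approximate dual separation for the cluster LP. arXiv:2607.27829.
- [MS15] A. Miyauchi, N. Sukegawa. Redundant constraints in the standard formulation for the clique partitioning problem. *Optim. Lett.*, 2015.
- [NMN+17] D. P. Nguyen, M. Minoux, V. H. Nguyen, T. H. Nguyen, R. Sirdey. Improved compact formulations for a wide class of graph partitioning problems in sparse graphs. *Discrete Optim.*, 2017.
- [SAS26] I. F. Shihab, S. Akter, A. Sharma. On the sparsifiability of correlation clustering: approximation guarantees under edge sampling. arXiv:2602.13684.

## A Deferred Preliminaries

Besides the Chernoff and Chebyshev bounds, we use two known results.

**Theorem A.1 (Subsampling; [AFKK03] and the dense case of [BHHS11, Theorem 4.1]).** For every $\varepsilon'>0$ there is a $q_0$ with the following property. Give each pair of a finite set $W$ a function $f_{vw}:\{0,1\}^2\to[-1,1]$. For $Q\subseteq W$, let $\mathrm{val}(Q)$ be the maximum over $x\in\{0,1\}^Q$ of the average of $f_{vw}(x_v,x_w)$ over the pairs of $Q$. Then a uniformly random $Q$ of size $q\ge q_0$ satisfies $\mathbb E\,\mathrm{val}(Q)\le\mathrm{val}(W)+\varepsilon'$.

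**Theorem A.2 (Bounded differences; [F75], applied to the Doob martingale).** Let $X$ be a function of $m$ independent Bernoulli$(p)$ variables, such that changing one variable changes $X$ by at most $1$. Then for $a>0$,
$$\Pr[X\ge\mathbb EX+a]\le\exp\big(-a^2/(2pm+a)\big).$$

## B Full Proof for the Parity Constraints

*Proof of Lemma 4.1.* Put $\lambda=\eta^2/208$ and $\beta=\eta\lambda/12$.

*Step 1: Two properties of the random choices.* With high probability, for every $B$ and every $Y\subseteq V$ with $|Y|\le\lambda B$,
$$\operatorname{avg}_g\big(|Y|-|g(Y)|\big)\le2\lambda|Y|.\tag{5}$$
To see this, expose the values of each $g$ on $Y$ one at a time. Each repeats an earlier value with probability at most $\lambda$. So (5) fails with probability at most $e^{-\lambda L|Y|/3}$, and a union bound over $Y$ applies.

Next fix $g$, and let $a$ be an array of nonnegative integers indexed by $V\times[B]$. Say that $a$ *fools* $uv$ if there are at least $\beta B$ buckets where $|a_{ub}-a_{vb}|$ is strictly larger than at every bucket tested for $(uv,g)$. With high probability,
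$$\text{for all }g\text{ and }a,\quad a\text{ fools at most }\|a\|_1/L\text{ pairs}.\tag{6}$$
Indeed, the zero array fools no pair. For fixed $a$, the tests of a fooled pair miss the $\lceil\beta B\rceil$ buckets with the largest differences, with ties broken by index. This has probability at most $e^{-\beta L^2}$, independently over pairs. There are at most $(nB)^j$ arrays of sum $j$. So the failure probability for a given $g$ is at most
$$\sum_{j\ge1}(nB)^j\big(n^2e^{-\beta L^2}\big)^{j/L}\le n^{-10}.$$

*Step 2: The parity variables track the deviations.* Put $e_{uw}=|y_{uw}-y^{\mathcal C}_{uw}|$. Let $\zeta_{ub}$ be the distance from $z_{u,g,b}$ to the parity of $|C(u)\cap g^{-1}(b)|$.

The inequalities (2) describe the convex hull of the even vectors in $\{0,1\}^3$. This hull is invariant under complementing two coordinates. Hence, in each instance of (2), the deviation of any one variable from its value under $\mathcal C$ is at most the sum of the other two deviations. Induction along the chain gives $\sum_b\zeta_{ub}\le c_u$, and
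$$|\zeta_{ub}-e_{uw}|\le\sum_{w'\ne w:\ g(w')=b}e_{uw'}\qquad\text{whenever }g(w)=b.\tag{7}$$
For each $g$, define the array $a_{ub}=\lfloor4\zeta_{ub}/\eta\rfloor$. Its sum is at most $4c(V)/\eta$.

If $u$ and $v$ share a cluster, then
$$1-y_{uv}=e_{uv},\qquad|y_{uw}-y_{vw}|=|e_{uw}-e_{vw}|,\qquad|z_{u,g,b}-z_{v,g,b}|=|\zeta_{ub}-\zeta_{vb}|.$$
In particular, $\Delta(u,v)\le c_u+c_v$.

*Step 3: Hashing isolates the violations.* Call such a pair *exceptional* if $\Delta(u,v)>\eta\bar c$, where $\bar c=c_u+c_v$. For an exceptional pair, let
$$X=\{w:|e_{uw}-e_{vw}|>e_{uv}+\eta\},\qquad f_w=e_{uw}+e_{vw}.$$
Then $|X|>\eta\bar c$, so $m:=3|X|/\eta\ge|X|+\lceil\bar c\rceil$. Choose the power of two $B$ with $m\le\lambda B<2m$. It is at most $n/\eta^4$.

Let $Z$ be disjoint from $X$, with $|Z|\le\lceil\bar c\rceil$. By (5) for $X\cup Z$, on average over $g$ at most $2\lambda m$ elements of $Z$ are mapped into $g(X)$. The restriction of $f/2$ to $V\setminus X$ is a convex combination of indicators of such sets $Z$. Therefore
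$$\operatorname{avg}_g\sum_{w\notin X:\ g(w)\in g(X)}f_w\le4\lambda m.$$

Call $w\in X$ *isolated* if its bucket contains no other element of $X$ and the rest of the bucket has $f$-mass at most $\eta/4$. The average number of non-isolated elements is at most
$$4\lambda|X|+16\lambda m/\eta\le|X|/4.$$
So for at least half of the functions $g$, at least $|X|/2\ge\beta B$ buckets contain an isolated element.

*Step 4: Counting exceptional pairs.* In a bucket with an isolated element, (7) gives $|\zeta_{ub}-\zeta_{vb}|>e_{uv}+3\eta/4$, and hence $|a_{ub}-a_{vb}|>4e_{uv}/\eta+2$. In a tested bucket, (3) gives $|a_{ub}-a_{vb}|<4e_{uv}/\eta+1$.

Thus an exceptional pair is fooled for at least half of the functions belonging to its $B$. By (6), each $B$ accounts for at most $8c(V)/(\eta L)$ exceptional pairs. There are $O(\log(n/\eta))$ values of $B$, so the total is at most $c(V)$. ∎

## C Full Proofs for the Sample Constraints

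### C.1 Prices Survive Sampling

*Proof of Lemma 4.2.* Everything is immediate if $p=1$. So assume $ps=t$, which gives $pM\ge Ls/t$. Part (a) follows from the Chernoff bound, since $p^2M\ge L$.

For (b), condition on $v\in R$. By Chebyshev's inequality, $R$ is inaccurate on $T$ with probability at most $(t/\xi)/(\xi t-1)^2\le\xi/2$. So (b) fails for $(v,T)$ with probability at most $e^{-\xi pM/6}$. A union bound covers the at most $n(n+1)^{s/\xi}$ choices.

We now prove (c). Call $S$ *violating* if $A(S)>p\pi(S)+\xi t|S|$. Let $\Gamma$ be the graph of positive pairs in $U$, and put $\gamma=\xi/(2\kappa+2)$.

*Step 1: Short records.* Fix $i_0$ with $(2/\gamma)(1-\gamma^2/2)^{i_0-1}\le\xi/2$. Define
$$W_u^0=\Gamma(u)\cup\{u\},\qquad W_u^{i+1}=W_u^i\cup\{v:|\Gamma(v)\cap W_u^i|\ge\gamma s/10\},\qquad W_u=W_u^{i_0}.$$
Each round multiplies the size by at most $1+10/(\gamma\xi)$. Hence $|W_u|\le C_0s$ for an integer $C_0\ge2/\xi$ that depends only on $\xi$ and $\kappa$.

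The *record* of the input $(U,A,\pi)$ consists of $U$, the graph $\Gamma$, the prices $\pi_u$, and the entries $A_{uv}$ with $v\in W_u$. All numbers in it are rounded down to multiples of $1/n$. There are $n^{O_{\xi,\kappa}(sN)}$ records with $|U|=N$. Fix a record, and fix one input $(U,A^0,\pi^0)$ that has this record and satisfies the hypotheses.

*Step 2: Most sampled vertices are typical.* Call $u\in R\cap U$ *typical* if:

1. $|\Gamma(u)\cap R|\le2t/\xi$;
2. for each $i<i_0$, every $v\in R\cap U$ with at least $\gamma t$ neighbors in $W_u^i\cap R$ belongs to $W_u^{i+1}$;
3. $A^0(S)-p\pi^0(S)<\xi^2t^2/2$ for all $S\subseteq W_u\cap R$.

We show that, given $u\in R$, each condition fails with probability $o(1)$ as $t\to\infty$. The estimates depend only on $\xi$ and $\kappa$. For condition 1 this is the Chernoff bound.

For condition 2, take $v\notin W_u^{i+1}$ and put $m_v=|\Gamma(v)\cap W_u^i|<\gamma s/10$. Neither $v$ nor any of its neighbors is $u$. So $v$ breaks the condition with probability at most
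$$p\Big(\frac{e\,m_v}{\gamma s}\Big)^{\gamma t}\le p\,\frac{e\,m_v}{\gamma s}\,2^{1-\gamma t}.$$
Since $\sum_vm_v\le C_0s^2/\xi$, the sum over $v$ and $i$ is $O(t2^{-\gamma t})$.

For condition 3, pad $W_u\setminus\{u\}$ to a set $W$ of size $m=C_0s$. The dummy vertices have zero entries and zero prices, and are also sampled with probability $p$. Define
$$f_{vw}(x_v,x_w)=\frac13\Big(A^0_{vw}x_vx_w-\frac{\pi^0_vx_v+\pi^0_wx_w}{m-1}\Big).$$
Then $\mathrm{val}(W)=0$, because $\pi^0$ is a price vector, and $\mathrm{val}(Q)\ge0$ for all $Q$. With probability $1-o(1)$, the sampled subset $Q\subseteq W$ has size $q=(1+o(1))C_0t$. Theorem A.1 and Markov's inequality then give, with probability $1-o(1)$,
$$\max_{S\subseteq Q}\Big(A^0(S)-\frac{q-1}{m-1}\pi^0(S)\Big)=o(t^2).$$
Replacing $\frac{q-1}{m-1}$ by $p$ changes the maximum by at most $o(p)\cdot qs/\xi=o(t^2)$. Allowing $u\in S$ adds at most $q$. This gives condition 3.

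*Step 3: No violating set consists of typical vertices.* Take any input $(U,A,\pi)$ with the fixed record. Suppose $S$ is an inclusion-minimal violating set of typical vertices.

By minimality, $A(v,S)>\xi t$ for all $v\in S$. So every $v\in S$ has more than $\xi t$ neighbors in $S$. Also by minimality, every proper bipartition $S_1,S_2$ of $S$ has positive total $A$-weight across it. It is therefore crossed by more than $|S_1||S_2|/(\kappa+1)$ edges of $\Gamma$.

Fix $u\in S$. Taking $S_1=\{u\}$ and using condition 1 gives $|S|\le2t/\gamma$. If $S\setminus W_u^i$ is nonempty, its vertices have on average more than $\xi t/(\kappa+1)=2\gamma t$ neighbors in $S\cap W_u^i$. So at least a $\gamma^2/2$ fraction of them have at least $\gamma t$ such neighbors. By condition 2, these enter $W_u^{i+1}$.

It follows that $|S\setminus W_u^{i_0-1}|\le\xi t/2$. Each remaining vertex then has more than $\xi t/2\ge\gamma t$ neighbors in $S\cap W_u^{i_0-1}$. Hence $S\subseteq W_u$.

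This holds for every $u\in S$, so all entries of $A$ on $S$ are recorded. Therefore
$$A^0(S)-p\pi^0(S)>(\xi t-2)|S|\ge\xi^2t^2/2,$$
which contradicts condition 3.

*Step 4: Union bound.* Let $X(R)$ be the least number of vertices whose removal from $R\cap U$ leaves no set that is violating for any input with the fixed record. Steps 2 and 3 give $\mathbb EX(R)\le\xi pN/2$. Adding or removing one vertex of $R$ changes $X(R)$ by at most $1$. By Theorem A.2,
$$\Pr\Big[\sum_RX(R)>\xi pMN\Big]\le e^{-\xi^2pMN/10}\le e^{-\xi^2LsN/(10t)}.$$
For large $L_0$, we can take a union bound over all records and all $N\ge1$. ∎

### C.2 Rounding within a Sample

*Proof of Lemma 4.3.* With high probability, any two vertices receive the same color under at most a $2/J$ fraction of the colorings.

Let $\Gamma$ be the graph of positive entries of $A'$. Put $q=\lceil2D/\xi'\rceil$ and $m=(D+1)^q$. Every ball of radius $q$ in $\Gamma$ has at most $m$ vertices. Call $u$ *safe* for $h$ if $h$ is injective on the ball of radius $q$ around $u$. Each vertex is unsafe for at most an $m^2/J$ fraction of the colorings.

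Fix $h$. For each $\sigma$ with $|\sigma|\le q$ and each $\tau\in(0,1)$, consider the subgraph of $\Gamma$ induced by the safe vertices $u$ with $\mu_u(\sigma)>\tau$. Its components have at most $q$ vertices. Otherwise, some connected set of $q+1$ safe vertices would have distinct colors, all in $\sigma$.

Let $\tilde y_{uv}$ be the measure of the set of $(\sigma,\tau)$ for which $u$ and $v$ share a component. Sum the inequality $A'(S)\le\rho(S)$ over all components $S$ and all $\sigma$, and integrate over $\tau$. This gives
$$\langle A',\tilde y\rangle_Z\le\sum_{u\in Z}\rho_uy^s_{uu}.$$

We now compare $\tilde y$ with $y^s$. Summing the third constraint of (4) over $b$ gives $\sum_\sigma|\sigma|\mu_u(\sigma)\le n_u$. So the sets with $|\sigma|>q$ carry mass at most $n_u/q$. For an edge $uv$ of $\Gamma$, the second constraint now gives
$$\operatorname{avg}_h\tilde y_{uv}\ge y^s_{uv}-n_u/q-2m^2/J.$$
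For any pair at distance more than $q$, we have $\tilde y_{uv}=0$. For the remaining pairs, the third constraint gives
$$\operatorname{avg}_h\tilde y_{uv}\le\operatorname{avg}_h\sum_{\sigma\ni h(v)}\mu_u(\sigma)\le y^s_{uv}+2n_u/J.$$
Hence
$$\langle A',y^s\rangle_Z\le\operatorname{avg}_h\langle A',\tilde y\rangle_Z+\sum_{u\in Z}\Big(\frac{Dn_u}{q}+\frac{2Dm^2}{J}+\frac{2mn_u}{J}\Big).$$
For large $J$, the last sum is at most $\xi'\sum_{u\in Z}(1+n_u)$. ∎

## D Full Proof of the Approximation Guarantee

We prove Theorem 4.4. In this appendix, constants in $O(\cdot)$ depend only on $\kappa$.

Let $y$ be optimal for the relaxation and let $\mathcal C$ be an optimal clustering. Put $e_{uv}=|y_{uv}-y^{\mathcal C}_{uv}|$. Let $c_u$ be $\sum_ve_{uv}$ plus the number of disagreements of $\mathcal C$ at $u$, and let $k=c(V)$. Both $y$ and $y^{\mathcal C}$ have objective at most $\mathrm{OPT}$. Comparing each with the indicator of the positive pairs gives
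$$k\le6\kappa\,\mathrm{OPT}.$$

### D.1 Atoms

Call a cluster $C$ *tight* if $c(C)\le\delta^3|C|^2$. Its *atom* is $K=\{u\in C:c_u\le\delta|C|\}$. Then
$$|C\setminus K|\le c(C)/(\delta|C|)\le\delta^2|C|.$$
Hence $|K|\ge|C|/2$, and $c_u\le2\delta|K|$ for $u\in K$. Let $U$ be the set of vertices in no atom.

Let $N(K)\subseteq U$ consist of $C\setminus K$ together with all $v\in U\setminus C$ that have at least $\delta|K|$ positive neighbors in $K$. Counting disagreements gives
$$|N(K)|\le3c(C)/(\delta|C|)\le3\delta^2|C|\le|K|.$$
Therefore
$$\sum_K|K||N(K)|\le3k/\delta,\qquad\sum_K|N(K)|^2\le9\delta k.\tag{8}$$

Define a symmetric matrix $A'$ by
$$A'_{uv}=\begin{cases}A_{uv}&\text{if }u,v\in U,\\ 0&\text{if }u,v\text{ lie in the same atom},\\ A(v,K)/|K|&\text{if }u\in K\text{ and }v\in N(K),\\ -|A_{uv}|&\text{for all other pairs.}\end{cases}$$

**Claim D.1.** $\langle A,y\rangle\le\sum_KA(K)+\langle A',y\rangle+O(\delta k)$.

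*Proof.* Put $\Delta_K=\frac1{|K|}\sum_{u,u'\in K}\Delta(u,u')$. By Lemma 4.1 and the bound $c_u+c_{u'}\le4\delta|K|$,
$$\sum_K\Delta_K\le2\eta k+8\delta k.$$

Let $F_K$ consist of the ordered pairs $(u,v)$ such that $u\in K$, the pair $uv$ is a disagreement of $\mathcal C$, and $v$ has at most $2\delta|K|$ disagreements with $K$. For $u'\in K$, the deviation $e_{uv}$ is at most $e_{u'v}+e_{uu'}+\eta$ plus the $v$-th term of $\Delta(u,u')$. Average over $u'$ and sum over $F_K$. Since $|F_K|\le c(K)$, we get
$$\sum_{(u,v)\in F_K}e_{uv}\le2\delta\,c(K)+(2\delta+\eta)\,c(K)+\Delta_K.$$
The sum of these bounds over $K$ is $O(\delta k)$.

The sets $F_K$ contain all negative pairs inside atoms and all positive pairs from $K$ to $U\setminus N(K)$. They also contain all positive pairs between two atoms, by taking $K$ to be the larger one.

Inside an atom, $A_{uv}y_{uv}\le A_{uv}$ for positive pairs, and $A_{uv}y_{uv}\le A_{uv}+e_{uv}$ for negative pairs. In the last case of the definition of $A'$, only positive pairs change, and each loses at most $2y_{uv}=2e_{uv}$. So these two cases contribute error $O(\delta k)$.

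The error on the pairs between $K$ and $N(K)$ is
$$\frac1{|K|}\sum_{v\in N(K)}\ \sum_{u,u'\in K}A_{uv}(y_{uv}-y_{u'v})\le\Delta_K+|N(K)|\Big(\eta|K|+\frac{c(K)}{|K|}\Big).$$
Since $c(K)\le4\delta^3|K|^2$, (8) bounds the sum over $K$ by $O(\delta k)$. ∎

### D.2 Prices

For $v\in U$, let $\phi_v$ be the maximum of $0$ and the numbers $A(v,K)$ with $v\in N(K)$. Consider the packing LP
$$\max\Big\{\sum_{S\subseteq U}\omega_SA(S)+\sum_{v\in U}\chi_v\phi_v\ :\ \omega,\chi\ge0,\ \ \chi_v+\sum_{S\ni v}\omega_S\le1\text{ for all }v\Big\}.$$
An optimal dual solution $\pi$ is a price vector for $A$ on $U$ with $\pi\ge\phi$. Each $\pi_v$ is at most the positive degree of $v$, since lowering it to that value preserves feasibility.

An optimal primal solution gives a solution of the cluster LP. Keep the weights $\omega_S$, and assign each $v$ with $\phi_v>0$ to an atom attaining $\phi_v$. For each atom $K$, add the distribution of the random set that contains $K$ and contains each vertex $v$ assigned to $K$ with probability $\chi_v$. Pairs within $N(K)$ lose at most $|N(K)|^2$. By (8),
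$$W^+-\mathrm{CLP}\ge\sum_KA(K)+\pi(U)-9\delta k.\tag{9}$$

Put $\pi'_v=\pi_v+(\kappa+1)\max_{K:\,v\in N(K)}|N(K)|$, where an empty maximum is zero. By (8), $\pi'(U)\le\pi(U)+O(\delta k)$. We will prove
$$\langle A',y\rangle\le\pi'(U)+O(\delta k).\tag{10}$$
Claim D.1, (9) and (10) give $\mathrm{obj}(y)\ge\mathrm{CLP}-O(\delta k)$. Since $k\le12\kappa\,\mathrm{CLP}$, this proves the theorem.

### D.3 Separating the Scales

For $v\in U$, let $\Gamma'(v)=\{u:A'_{uv}>0\}$, and put
$$r_v=|C(v)|+c_v+\sum_{K:\,v\in N(K)}|K|.$$
Each of $|\Gamma'(v)|$, $\pi_v$ and $\sum_wy_{vw}$ is at most $r_v$. Also $\pi'_v=O(r_v)$.

Call a pair of distinct vertices *outer* if it is not contained in one atom. Let $Y$ and $Y^s$ be the total mass of $y$ and $y^s$ on outer pairs. A non-tight cluster has $|C|^2<c(C)/\delta^3$, and a tight one has $|C\setminus K||C|\le c(C)/\delta$. Together with (8), this gives
$$r(U)=O(k/\delta^3),\qquad Y\le r(U)+k=O(k/\delta^3).\tag{11}$$

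Let $U_s=\{v\in U:\theta s\le r_v\le s/\theta\}$. Let $V_s$ be the union of $U_s$ and all atoms of size at least $\theta s$. We use (1) to bound the positive terms of $\langle A',y^s\rangle$ at a vertex $v\notin V_s$.

- If $v\in U$ and $r_v>s/\theta$, they sum to at most $2s\,y^s_{vv}\le2\theta r_vy^s_{vv}$.
- If $v\in U$ and $r_v<\theta s$, they sum to at most $r_vy^s_{vv}\le\theta\sum_wy^s_{vw}$.
- If $v$ lies in an atom $K$ with $|K|<\theta s$, they sum to at most $|N(K)|y^s_{vv}\le\theta s\,y^s_{vv}\le2\theta\sum_{w\notin K}y^s_{vw}$. The last step uses $s\,y^s_{vv}\le|K|y^s_{vv}+\sum_{w\notin K}y^s_{vw}$.

Summed over $v$ and $s$, these bounds total $O(\theta(r(U)+Y))$. Hence
$$\langle A',y\rangle\le\sum_s\langle A',y^s\rangle_{V_s}+O(\delta k).\tag{12}$$

### D.4 A Single Sample

Fix $s$, and apply Lemma 4.2(c) to $(U_s,A,\pi)$ to obtain the sets $R'$. Say that $R$ *keeps* $v\in U_s$ if:

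- $v\in R'$;
- $R$ is accurate on $\Gamma'(v)$;
- $R$ is accurate on $K$ and on $N(K)$, for every atom $K\subseteq V_s$ with $v\in N(K)$.

For each $v$ there are at most $\theta^{-2}$ such atoms, and all these sets have size at most $s/\theta$. Let $b_v$ count the samples that contain $v$ but do not keep it. By Lemma 4.2(b) and (c),
$$\sum_{v\in U_s}b_v\le4\xi\theta^{-2}pM|U_s|.\tag{13}$$

Let $Z_R$ consist of the kept vertices, together with $K\cap R$ for every atom $K\subseteq V_s$ such that $N(K)$ contains a kept vertex. By accuracy, each included set $K\cap R$ has at most $D$ vertices, and $A'$ has at most $D$ positive entries per row on $Z_R$. Also $|Z_R|\le(1+D/\xi)|R\cap U_s|$.

Put $\rho_v=p\pi'_v+(\kappa+2)\xi ps$ on kept vertices, and $\rho=0$ on atoms.

**Claim D.2.** $\rho$ is a price vector for $A'$ on $Z_R$.

*Proof.* Suppose not, and take an inclusion-minimal $S\subseteq Z_R$ with $A'(S)>\rho(S)$. Then $A'(u,S)>\rho_u$ for every $u\in S$. By Lemma 4.2(c), $S$ is not contained in $U$. So it contains a vertex $u$ of some atom $K$, and
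$$0<A'(u,S)\le|S\cap N(K)|-\tfrac1\kappa\,|S\setminus(K\cup N(K))|.$$
Hence there is a vertex $v\in S\cap N(K)$, and $|S\setminus K|\le(\kappa+1)|N(K)\cap R|$. Since $v$ is kept, $R$ is accurate on $K$ and on $N(K)$. Therefore
$$A'(v,S)\le p\phi_v+\xi ps+(\kappa+1)\big(p|N(K)|+\xi ps\big)\le\rho_v,$$
a contradiction. ∎

Now apply Lemma 4.3. For $u\in Z_R$, the quantity $n_u$ is at most $D$ plus the $y^s$-mass of the outer pairs at $u$ inside $R$. Let $Y^s_R$ be the $y^s$-mass of all outer pairs inside $R$. Using $ps\ge1$ and the definition of $\xi'$, we obtain
$$\langle A',y^s\rangle_{Z_R}\le\sum_{v\in R\cap U_s}\big(p\pi'_vy^s_{vv}+(\kappa+3)\xi ps\big)+2\xi Y^s_R.\tag{14}$$

### D.5 Summing over Samples

Consider a pair inside $R\cap V_s$ with a positive $A'$-entry that is not inside $Z_R$. It has an endpoint in $U_s$ that is not kept. Fix $v\in U_s$ and put $d=|\Gamma'(v)|\le s/\theta$.

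By Lemma 4.2(a), the sum of $|\Gamma'(v)\cap R|$ over all $R\ni v$ is at most $(1+\xi)p^2Md$. The number of samples that keep $v$ is between $(1-\xi)pM-b_v$ and $2pM$. Each of them contributes at least $pd-\xi ps$ to this sum. So the samples that contain $v$ without keeping it contribute at most
$$2\xi p^2Md+b_vpd+2\xi p^2Ms.$$
By (13), the total over $v\in U_s$ is at most $8\xi\theta^{-3}p^2Ms|U_s|$.

Since $A'$ vanishes on pairs that are not outer, Lemma 4.2(a) also gives
$$\sum_R\langle A',y^s\rangle_{R\cap V_s}\ge p^2M\big(\langle A',y^s\rangle_{V_s}-\xi Y^s\big).$$
Sum (14) over $R$, use these two bounds, and divide by $p^2M$. Since $\pi'_v=O(s/\theta)$ on $U_s$, we get
$$\langle A',y^s\rangle_{V_s}\le\sum_{v\in U_s}\pi'_vy^s_{vv}+O(\xi\theta^{-3})\big(s|U_s|+Y^s\big).$$

Finally, sum over $s$. We have $\sum_sy^s_{vv}=1$, $\sum_sY^s=Y$ and $\sum_ss|U_s|\le2r(U)/\theta$. Since $\xi=\theta^5$, (11) bounds the total error by $O(\theta k/\delta^3)=O(\delta k)$. With (12), this proves (10) and Theorem 4.4. ∎

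## E Full Proof of the Lower Bound

*Proof of Theorem 5.2.* Put $\gamma=1/\alpha$, and let the relaxation have $m$ inequalities. Each $x\in\{\pm1\}^V$ defines a clustering with at most two parts. Fix a feasible extension of each, and let $q_i(x)\ge0$ be the slack of inequality $i$ there. Discard the $q_i$ that vanish identically, and scale the others to have maximum $1$. Put $a_i=\mathbb E\,q_i(x)$ for uniform $x$.

*Step 1: Certificates.* Let $T$ be a triple $u,v,w$ with a designated middle vertex $v$. There are $3\binom n3$ such triples. Give $uv$ and $vw$ positive unit weight, $uw$ negative unit weight, and all other pairs weight zero. The standard LP has value $1$. The cost of $x$ is $f_T(x)=3$ if $x_u=x_w\ne x_v$, and $f_T(x)=1$ otherwise.

By LP duality, there are $\lambda_i\ge0$, depending on $T$, with
$$f_T-\gamma=\lambda_0+\sum_{i\ge1}\lambda_iq_i.$$
In particular, $\lambda_i\le3$ and $\sum_{i\ge1}\lambda_ia_i\le3/2$.

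Let $\psi_T=1+x_ux_v+x_vx_w-x_ux_w$. It equals $2$ where $f_T=1$ and $-2$ where $f_T=3$. Hence $\mathbb E\psi_T=1$ and $\mathbb E\psi_Tf_T=0$, which gives
$$\sum_{i\ge1}\lambda_i\,\mathbb E\psi_Tq_i\le-\gamma.$$
Say that $i$ *serves* $T$ if $\mathbb E\psi_Tq_i\le-\gamma a_i/3$. The indices that do not serve $T$ contribute at least $-\gamma/2$ to this sum. Each serving index contributes at least $-6a_i$. Therefore
$$\sum_{i\text{ serves }T}a_i\ge\gamma/12.\tag{15}$$

*Step 2: Each inequality serves few triples.* Let $\nu_i$ be the distribution with density $q_i/a_i$. Its relative entropy with respect to the uniform distribution is at most $\ln(1/a_i)$. Form a graph by joining $u$ and $v$ when $|\mathbb E_{\nu_i}x_ux_v|\ge\gamma/6$.

If $i$ serves $T$, then $\mathbb E_{\nu_i}\psi_T\le-\gamma/3$. This forces at least two of the three pairs of $T$ to be edges. So no vertex of $T$ is isolated.

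Take a spanning forest of the graph, with $j$ edges. Under the uniform distribution, the products $x_ux_v$ along these edges are independent uniform signs. Data processing, the chain rule and Pinsker's inequality give
$$j(\gamma/6)^2/2\le\ln(1/a_i).$$
There are at most $2j$ non-isolated vertices. So $i$ serves at most $(144\gamma^{-2}\ln(1/a_i))^3$ triples.

*Step 3: Counting.* Sum (15) over $T$. Since $a\ln^3(1/a)<2$ on $(0,1]$,
$$\frac\gamma4\binom n3\le144^3\gamma^{-6}\sum_ia_i\ln^3(1/a_i)\le2\cdot144^3\gamma^{-6}m.$$
Hence $m=\Omega(n^3/\alpha^7)$. ∎
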